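# Removing the Operator Perturbation in Low-Rank Matrix Recovery: Blind Calibration from Gaussian-Factor Signals under the Null Space Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for completely perturbed low-rank matrix recovery require the perturbation of the measurement operator to be small, and they contain a term proportional to it. We show that unlabeled data remove both limitations, up to one fixed scale factor and one fixed change of orthonormal bases (with a possible transposition). The true operator, acting on matrices of size at most $n\times n$, is assumed to satisfy the robust nuclear norm null space property of order four with constant $\theta<1$. It is otherwise arbitrary and entirely unknown. The data are its values on independent unseen matrices with Gaussian factors, of unknown rank and weights, plus Gaussian noise of unknown covariance. Suppose that the number of measurements, the operator norm, the robustness constant and the noise level are polynomially bounded. Then the operator is learned to inverse polynomial accuracy in polynomial time if $\theta\le n^{-a}$ for a fixed $a>0$, and in quasi-polynomial time for every fixed $\theta<1$. The polynomial case includes all restricted isometries of order $n^a$ with a fixed constant below one. Hence, for $r\ge n^a$, the optimal order of $rn$ measurements per matrix suffices even when the operator is unknown.

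## Keywords

Low-Rank Matrix Recovery, Complete Perturbation, Blind Calibration, Null Space Property, Schatten p-Norm, Semidefinite Programming

## 1. Introduction

Low-rank matrix recovery (LMR) asks for a matrix $X\in\mathbb R^{m_1\times m_2}$, of low or approximately low rank, given

$$b=\mathcal A(X)+\xi. \tag{1}$$

Here $\mathcal A:\mathbb R^{m_1\times m_2}\to\mathbb R^M$ is linear and $\xi$ is noise. Throughout, $m_1,m_2\ge2$ and $n=\max\{m_1,m_2\}$. When $\mathcal A$ is known, $M=O(rn)$ suitable measurements suffice for rank $r$ [1] [2].

In the completely perturbed model the user holds only $\hat{\mathcal A}=\mathcal A+\Phi$, with $\Phi$ unknown, and solves

$$\min_Y\|Y\|_p^p\quad\text{s.t.}\quad\|\hat{\mathcal A}(Y)-b\|_2\le\hat\epsilon,\qquad 0<p\le1. \tag{2}$$

Herman and Strohmer [3] analyzed this model for sparse vectors, and Huang *et al.* [4] analyzed it for matrices. Sun, Wang and Zhu [5] studied (2) under a restricted $p$-isometry property and under a $p$-null space property. In these works $\Phi$ must be small, and the error bound contains a term proportional to its size. For a single vector $b$ such a term is unavoidable. Indeed, for any $X'\neq0$, the operator

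$$\mathcal A'=\mathcal A+\|X'\|_F^{-2}\,\mathcal A(X-X')\langle X',\cdot\rangle$$

satisfies $\mathcal A'(X')=\mathcal A(X)$, and it is close to $\mathcal A$ when $X'$ is close to $X$.

An instrument, however, is used many times, and $\Phi$ stays the same. This raises the question of whether its outputs alone can reveal $\mathcal A$, however large $\Phi$ is.

Two earlier works are closest to this question. Soh and Chandrasekaran [6] posed it as the problem of learning a semidefinite regularizer. For restricted isometries and suitably isotropic data, they proved that an alternating method converges from a sufficiently accurate initial guess, and they left initialization open. Chen, Li, Li and Zhang [7] learn a smoothed operator on symmetric matrices from samples $\mathcal A(gg^T)$, with $g$ Gaussian or rotation invariant. They need no initial guess, but they need $M$ of order at least $n^2$, so their measurements are not compressive.

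We give a global algorithm in the compressive range, for signals with Gaussian factors. The operator need not be random, generic or a restricted isometry. Apart from bounds on its size, it need only satisfy the case $p=1$ of the following property, which is the usual condition for recovery with a *known* operator [5] [8]. We write $Z_r$ for a best rank-$r$ approximation of $Z$, and $Z_r^c=Z-Z_r$.

**Definition 1.1** (p-NSP) The operator $\mathcal A$ has the $p$-null space property of order $r$, with constants $0<\theta<1$ and $\nu>0$, if for every matrix $Z$

$$\|Z_r\|_p^p\le\theta\|Z_r^c\|_p^p+\nu\|\mathcal A(Z)\|_2^p. \tag{3}$$

In [5] the last term uses $\|\mathcal A(Z)\|_p^p$, which changes $\nu$ by a factor of at most $M$.

**Definition 1.2** (Calibration sample) Fix weights $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ and a covariance matrix $\Sigma$. A calibration sample is a random vector

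$$b=\mathcal A\Big(\sum_{i=1}^n\lambda_ig_ih_i^T\Big)+\xi, \tag{4}$$

where $g_i\sim N(0,I_{m_1})$, $h_i\sim N(0,I_{m_2})$ and $\xi\sim N(0,\Sigma)$ are independent. Only $b$ is observed. The weights and $\Sigma$ are unknown.

Taking $r$ weights equal to one and the rest zero gives the standard random matrix of rank $r$. The noise may be much stronger than the signal, and the rank may be as large as the dimensions allow. Thus an individual sample need not be decodable even by someone who knows $\mathcal A$.

The proof has three parts. First, the cumulants of $b$ are Schatten norms of $\mathcal A^*(y)$. Two of them give a semidefinite description of the image of the nuclear norm ball, from which we extract the image of one rank-one matrix. Second, the dual of Schatten $(1+1/\ell)$-minimization can be solved without knowing $\mathcal A$. This lets us compute $\mathcal A(XX^TX)$ from $\mathcal A(X)$ whenever $X$ has rank at most two. Third, a bounded number of rounds of this operation produces the images of a full system of matrix units.

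Several tools are borrowed. Using cumulants to remove Gaussian noise is standard in independent component analysis [9]. Moment relaxations [10] were applied to dictionary learning in [11] [12], where there are finitely many atoms; here the atoms form a manifold. The projections in the third part are the Peirce projections of Jordan theory [13].

## 2. Symbols and Main Results

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_p$ denote the spectral, Frobenius, nuclear and Schatten $p$-norms. For an operator, $\|\mathcal A\|$ is its norm from $\|\cdot\|_F$ to $\|\cdot\|_2$, and $\mathcal A^*$ is its adjoint. An *operation* is an arithmetic operation, comparison or square root on real numbers, or a draw of a uniform or Gaussian variable.

A *change of bases* is a map $\mathcal G(Y)=UYV^T$ with $U,V$ orthogonal or, if $m_1=m_2$, also a map $\mathcal G(Y)=UY^TV^T$. The operators $\mathcal A$ and $\mathcal A\circ\mathcal G$ produce the same distribution (4), so calibration samples cannot distinguish them. For an odd integer $\ell\ge5$ put

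$$c_j=\sum_i\lambda_i^j\in[1,n],\qquad\gamma=\big(c_{\ell+1}^3/c_{3\ell+1}\big)^{1/2}\in[1,n^{3/2}]. \tag{5}$$

**Theorem 2.1:** There are an absolute constant $C$ and a randomized algorithm with the following property. Let $\mathcal A$ have the 1-NSP of order 4 with constants $\theta,\nu$. Let $\ell\ge5$ be odd, and let

$$D\ge\max\{n,\ M,\ \nu,\ 1/\theta,\ \|\mathcal A\|,\ \|\Sigma\|\}.$$

Given $m_1,m_2,\theta,D,\ell$, the algorithm uses at most $(D\ell)^{C\ell}$ independent calibration samples and operations. With probability at least $0.9$ it returns an operator $\tilde{\mathcal A}$ such that, for some change of bases $\mathcal G$,

$$\|\tilde{\mathcal A}-\gamma\,\mathcal A\circ\mathcal G\|\le(D\ell)^C\theta^{\ell/2}. \tag{6}$$

If the weights are known, then $\gamma$ is known and can be divided out. The constant $\theta$ may always be increased, so the requirement $D\ge1/\theta$ is harmless. There are two main regimes.

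- Let $\theta=n^{-a}$ with $a>0$ fixed, and let $D\le n^{O(1)}$. Accuracy $\epsilon\in[e^{-n},1)$ is reached with $\ell=O(\log(n/\epsilon)/\log n)$, at cost $(n/\epsilon)^{O(1)}$.
- Let $\theta<1$ be fixed. Accuracy $\epsilon\in(0,1)$ is reached with $\ell=O(\log(D/\epsilon))$, at cost $\exp(O(\log^2(D/\epsilon)))$.

The algorithm never uses $\hat{\mathcal A}$. Replacing $\hat{\mathcal A}$ by $\tilde{\mathcal A}$ in (2) therefore gives an error bound in which $\Phi$ does not appear.

**Theorem 2.2:** Let $0<p\le1$, and let $\mathcal A$ have the $p$-NSP of order $r$ with constants $\theta',\nu'$. Suppose that $\|\tilde{\mathcal A}-\gamma\mathcal A\circ\mathcal G\|\le\epsilon$ and $\nu'\epsilon^p\le(1-\theta')/4$. Let $X$ be any matrix with $\|X\|_F\le\rho$, and let $b=\mathcal A(X)+\xi$ with $\|\xi\|_2\le\epsilon_b$. Then every minimizer $X^*$ of

$$\min_Y\|Y\|_p^p\quad\text{s.t.}\quad\|\tilde{\mathcal A}(Y)-b\|_2\le\epsilon_b+\epsilon\rho \tag{7}$$

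satisfies

$$\|X-\gamma\mathcal G(X^*)\|_p^p\le\frac{2^{p+2}\nu'}{1-\theta'}(\epsilon_b+\epsilon\rho)^p+\frac{4(1+\theta')}{1-\theta'}\|X_r^c\|_p^p. \tag{8}$$

The same $\gamma$ and $\mathcal G$ serve for all $X$, and Theorem 2.1 makes $\epsilon$ as small as desired. For $p=1$, problem (7) is convex. For $p<1$ we make no claim about the cost of solving it.

**Theorem 2.3:** Let $\mathcal A$ be defined on symmetric $n\times n$ matrices and have the 1-NSP of order 4 on that space. Take $h_i=g_i$ in (4). Then the conclusion of Theorem 2.1 holds, with the same choice of $D$ and $\ell$ and with $\mathcal G(Y)=UYU^T$.

**Corollary 2.4:** Fix $a>0$, $0\le\delta<1$ and $q\in\{1,2\}$, and put $\kappa=(1+\delta)/(1-\delta)$. Suppose that $M$ and $\|\Sigma\|$ are at most $n^{O(1)}$, and that for some $k\ge n^a$

$$(1-\delta)\|X\|_F^q\le\|\mathcal A(X)\|_q^q\le(1+\delta)\|X\|_F^q\quad\text{whenever }\operatorname{rank}X\le k. \tag{9}$$

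Then, for large $n$, the algorithm of Theorem 2.1 (or Theorem 2.3) reaches accuracy $\epsilon\in[e^{-n},1)$ with $(n/\epsilon)^{O(1)}$ samples and operations. Moreover, $\mathcal A$ has the $p$-NSP required in Theorem 2.2, with $\theta'=1/2$, for all $0<p\le1$ and all $r\le k/(9\kappa^2)$.

After scaling, (9) holds with high probability with $M=O(kn)$ for Gaussian measurements ($q=2$, [2]) and for Gaussian rank-one measurements ($q=1$, [14]). Thus for $r\ge n^a$ an unknown operator requires the same order of $rn$ measurements per matrix as a known one.

With $\lambda=(1,0,\dots,0)$ we have $\gamma=1$, and Theorem 2.3 learns quadratic transformations of a Gaussian vector. For transformations with Gaussian coefficients, output dimension $O(n^{1+a})$ suffices in polynomial time, compared with order $n^2$ in [7].

## 3. Proof of Key Results

We need six lemmas. Throughout them, the hypotheses of Theorem 2.1 are in force. Put

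$$K=D\ell,\qquad\eta=\theta^{\ell/2},$$

so that $\eta^2\ge K^{-\ell}$. The symbol $\tilde O(t)$ denotes a quantity of norm at most $K^{O(1)}t$, where the exponent is an absolute constant. We may assume $\eta\le K^{-C_0}$ for a large absolute constant $C_0$, because otherwise $\tilde{\mathcal A}=0$ satisfies (6) with $C=C_0+3$. To *compute* something means to do so in $K^{O(\ell)}$ operations.

If $X=\sum\sigma_iu_iv_i^T$ is a singular value decomposition and $t>0$, write $X^{\langle t\rangle}=\sum\sigma_i^tu_iv_i^T$. For odd $j$, $X^{\langle j\rangle}=XX^TX\cdots X$ with $j$ factors. We often use the following consequence of (3):

$$\|Z\|_F\le\|Z\|_*\le\nu\|\mathcal A(Z)\|_2\quad\text{if }\operatorname{rank}Z\le4. \tag{10}$$

Define, for even $j$ and for odd $j$ respectively,

$$f_j(y)=c_j\|\mathcal A^*y\|_j^j,\qquad\varphi_j(y)=\frac{\nabla f_{j+1}(y)}{j+1}=c_{j+1}\mathcal A\big((\mathcal A^*y)^{\langle j\rangle}\big).$$

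These are polynomials in $y\in\mathbb R^M$, and each $f_j$ is convex.

**Lemma 3.1:** For every constant $A$, one can compute from $K^{O(\ell)}$ samples estimates of the coefficients of $f_{\ell-1},f_{\ell+1},f_{3\ell+1}$ which, with probability at least $0.99$, all have error at most $K^{-A\ell}$. The implied constants depend only on $A$.

**Proof of Lemma 3.1** For a matrix $B$ and independent standard Gaussian vectors $g,h$, and for small $t$,

$$\mathbb E\exp(t\,g^TBh)=\prod_i\big(1-t^2\sigma_i(B)^2\big)^{-1/2}.$$

So the cumulant of $g^TBh$ of even order $j$ is $(j-1)!\,\|B\|_j^j$. Cumulants add over independent summands, and those of a Gaussian variable vanish beyond order two. For even $j\ge4$, the $j$th cumulant of $\langle y,b\rangle$ is therefore $(j-1)!\,f_j(y)$.

Each coordinate of $b$ is a polynomial of degree at most two in Gaussian variables, with second moment at most $nD^2+D\le K^3$. By hypercontractivity [15], its $L^s$ norm is at most $(s-1)K^{3/2}$ for $s\ge2$. There are $K^{O(\ell)}$ monomials in $b$ of degree at most $3\ell+1$, and each has variance $K^{O(\ell)}$. By Chebyshev's inequality and a union bound, $K^{O(\ell)}$ samples give all their means to any prescribed accuracy $K^{-O(\ell)}$.

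By the moment-cumulant formula, each coefficient of $f_j$ is a sum of $K^{O(\ell)}$ products of moments of total order $j$, with coefficients of size $K^{O(\ell)}$. Substituting the empirical moments proves the lemma. ∎

From now on we assume this event, with $A$ a sufficiently large absolute constant, and denote the estimates by $\hat f_j,\hat\varphi_j$. On balls of radius $K^{O(1)}$, they give the polynomials and their first two derivatives to within $K^{-(A-O(1))\ell}$.

**Lemma 3.2:** For every matrix $S$ of rank at most two there are $y$ and $R$ such that

$$\mathcal A^*y=S+R,\quad S^TR=0,\quad SR^T=0,\quad\|R\|\le\theta\|S\|,\quad\|y\|_2\le\nu\|S\|.$$

**Proof of Lemma 3.2** Let $P$ and $Q$ project onto the orthogonal complements of the column and row spaces of $S$. For any $Z$, the matrix $Z-PZQ$ has rank at most four, so $\|Z_4^c\|_*\le\|PZQ\|_*$. Hence

$$\langle S,Z\rangle\le\|S\|\,\|Z_4\|_*\le\|S\|\big(\theta\|PZQ\|_*+\nu\|\mathcal A(Z)\|_2\big).$$

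The right side is the support function of the compact convex set

$$\{\mathcal A^*y-PRQ:\ \|y\|_2\le\nu\|S\|,\ \|R\|\le\theta\|S\|\}.$$

Therefore $S$ belongs to this set. ∎

The next lemma optimizes over the image of the nuclear norm ball without access to $\mathcal A$. Put $c_\pm=c_{\ell\pm1}$ and $\beta=(c_+/c_-)^{1/2}\in[n^{-1/2},1]$.

**Lemma 3.3:** Given $z\in[0,1]^M$, one can compute a vector $x=\beta\mathcal A(Y)+\tilde O(\eta^2)$, where $Y$ is some matrix with

$$\|Y\|_*\le1,\qquad\langle\mathcal A^*z,Y\rangle\ge\|\mathcal A^*z\|-\tilde O(\eta^2).$$

**Proof of Lemma 3.3** Consider linear functionals $L$ on polynomials in $y$ of degree at most $\ell+1$, applied entrywise to vectors and matrices. Maximize $\langle z,L(\hat\varphi_\ell)\rangle$ subject to

$$\begin{aligned}&L(F^2)\ge0&&\text{for all polynomials }F\text{ of degree at most }(\ell+1)/2,\\&|L(F)|\le D^{2(\ell+1)}&&\text{for all monomials }F\text{ of degree at most }\ell+1,\\&L(\hat f_{\ell-1}+\hat f_{\ell+1})\le2.\end{aligned} \tag{11}$$

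This is a semidefinite program of size $K^{O(\ell)}$, and its feasible set lies in a ball of radius $K^{O(\ell)}$. The moment matrix of the standard Gaussian distribution is positive definite, with integer entries of size $K^{O(\ell)}$. So the feasible set contains a ball of radius $\exp(-K^{O(\ell)})$ around a small multiple of the Gaussian expectation. The ellipsoid method [16] therefore computes a feasible $L$ whose value is within $\eta^2$ of the optimum. We output $x=L(\hat\varphi_\ell)$.

For any functional obeying the second constraint, replacing $\hat f_{\ell\pm1}$ or $\hat\varphi_\ell$ by the true polynomial changes its value by at most $\eta^2$.

*Every feasible point comes from the nuclear norm ball.* Put $B=\mathcal A^*y$. Split the product defining $B^{\langle\ell\rangle}$ as $PQ$, where $P$ consists of the first $(\ell+1)/2$ factors. Then

$$c_+\|P\|_F^2=f_{\ell+1}(y),\qquad c_-\|Q\|_F^2=f_{\ell-1}(y).$$

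For any fixed $H$ with $\|H\|\le1$, the expression

$$c_+\|P\|_F^2+c_-\|Q\|_F^2-2\sqrt{c_+c_-}\,\langle H,PQ\rangle$$

is a nonnegative quadratic form in the entries of $P$ and $Q$, since $\|PQ\|_*\le\|P\|_F\|Q\|_F$. It is thus a sum of squares of polynomials in $y$ of degree at most $(\ell+1)/2$. Apply $L$ and maximize over $H$. This shows that

$$Y'=\sqrt{c_+c_-}\;L\big(B^{\langle\ell\rangle}\big)\quad\text{satisfies}\quad\|Y'\|_*\le1+\eta^2.$$

Also $L(\varphi_\ell)=\beta\mathcal A(Y')$. With $Y=Y'/(1+\eta^2)$ we get $x=\beta\mathcal A(Y)+\tilde O(\eta^2)$.

*The optimum is large.* Let $E=uv^T$ be a top singular pair of $\mathcal A^*z$. Lemma 3.2 gives $\mathcal A^*y_0=E+R$ with $\|y_0/\beta\|_2\le D^2$. Put $\mu=c_+\beta^{-\ell-1}=c_-\beta^{-\ell+1}\ge1$ and

$$L_0(F)=\frac{F(y_0/\beta)}{\mu\,(1+n\theta^{\ell-1}+\eta^2)}.$$

Both $f_{\ell-1}(y_0/\beta)$ and $f_{\ell+1}(y_0/\beta)$ are at most $\mu(1+n\theta^{\ell-1})$, so $L_0$ is feasible. Since $n\theta^{\ell-1}\le D^2\eta^2$,

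$$L_0(\varphi_\ell)=\frac{\beta\,\mathcal A(E+R^{\langle\ell\rangle})}{1+n\theta^{\ell-1}+\eta^2}=\beta\mathcal A(E)+\tilde O(\eta^2).$$

The optimum is therefore at least $\beta\|\mathcal A^*z\|-\tilde O(\eta^2)$, which proves the lemma. ∎

**Lemma 3.4:** With probability at least $0.99$, one can compute a vector $x=\beta\mathcal A(E_0)+\tilde O(\eta)$, where $E_0$ has rank one and $\|E_0\|_F=1$.

**Proof of Lemma 3.4** Draw $z$ uniformly from $[0,1]^M$, and let $\mathcal A^*z=\sum\sigma_iu_iv_i^T$. We first bound $\sigma_1-\sigma_2$ from below. The function $\psi(z)=\|\mathcal A^*z\|$ is convex and $D$-Lipschitz. For $t>0$, let

$$\Delta(z)=\sum_{i=1}^M\big[\psi(z+te_i)+\psi(z-te_i)-2\psi(z)\big].$$

Each summand is nonnegative. For a $D$-Lipschitz function $\chi$ on $\mathbb R$,

$$\int_0^1[\chi(s+t)+\chi(s-t)-2\chi(s)]\,ds=\int_0^t[\chi(1+s)-\chi(1+s-t)-\chi(s)+\chi(s-t)]\,ds\le2Dt^2.$$

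Hence $\mathbb E\Delta\le2D^2t^2$.

By (10), the vectors $\mathcal A(u_1v_1^T)$ and $\mathcal A(u_2v_2^T)$ differ in some coordinate by at least $2/(\nu\sqrt M)\ge2D^{-2}$. Since $\psi(z')\ge\langle z',\mathcal A(u_jv_j^T)\rangle$ for all $z'$ and $j$, the summand for that coordinate gives

$$\Delta(z)\ge2tD^{-2}-(\sigma_1-\sigma_2).$$

By Markov's inequality, the event $\sigma_1-\sigma_2\le tD^{-2}$ has probability at most $2D^4t$. Taking $t=1/(200D^4)$, we obtain $\sigma_1-\sigma_2\ge K^{-O(1)}$ with probability at least $0.99$.

Put $E_0=u_1v_1^T$. For unit vectors $u,v$, let $\alpha=\langle u,u_1\rangle$ and $\alpha'=\langle v,v_1\rangle$. Then

$$\begin{aligned}\langle\mathcal A^*z,uv^T\rangle&\le\sigma_1\alpha\alpha'+\sigma_2\sqrt{(1-\alpha^2)(1-\alpha'^2)}\\&\le\sigma_1\alpha\alpha'+\sigma_2(1-\alpha\alpha')=\sigma_1-\tfrac12(\sigma_1-\sigma_2)\|uv^T-E_0\|_F^2.\end{aligned}$$

The matrix $Y$ of Lemma 3.3 is a convex combination of such matrices $uv^T$. By convexity, $\|Y-E_0\|_F^2=\tilde O(\eta^2)$. ∎

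We say that a vector $x$ *represents* a matrix $X$ if $x=\gamma\mathcal A(X)+\tilde O(\eta)$. The algorithm holds only the vectors; the matrices occur only in the analysis. Each use of the next lemma increases the exponent hidden in $\tilde O$. All chains of uses will have absolutely bounded length, so all exponents remain absolute.

**Lemma 3.5:** Let $x$ represent a matrix $X$ with $\operatorname{rank}X\le2$ and $\|X\|\le K^{O(1)}$. From $x$ one can compute:

1) a vector $y$ with $\|y\|_2\le K^{O(1)}$ and $(\mathcal A^*y)^{\langle\ell\rangle}=(\gamma/c_+)X+\tilde O(\eta)$;

2) a vector representing $X^{\langle3\rangle}=XX^TX$.

**Proof of Lemma 3.5** Put $X'=(\gamma/c_+)X$. Lemma 3.2, applied to $S=X'^{\langle1/\ell\rangle}$, gives $y_0$ with $\|y_0\|_2\le K^{O(1)}$ and

$$\varphi_\ell(y_0)=c_+\mathcal A\big(X'+R^{\langle\ell\rangle}\big)=x+\tilde O(\eta).$$

Let $\zeta=K^{O(1)}\eta\ge\eta$ be the a priori bound on this error. Let $y$ minimize

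$$F(y)=\frac{f_{\ell+1}(y)}{\ell+1}-\langle x,y\rangle+\frac\zeta2\|y\|_2^2.$$

This function is $\zeta$-strongly convex, and $\|\nabla F(y_0)\|_2\le\zeta(1+\|y_0\|_2)$. Hence $\|y-y_0\|_2\le1+\|y_0\|_2$, so $\|y\|_2\le K^{O(1)}$. Moreover, $\varphi_\ell(y)-x=-\zeta y=\tilde O(\eta)$.

Put $B=\mathcal A^*y$, $W=B^{\langle\ell\rangle}$ and $Z=W-X'$. We have shown that $\omega:=\|\mathcal A(Z)\|_2=\tilde O(\eta)$. Let $w_1\ge w_2\ge\cdots$ be the singular values of $W$, and put $w=\max\{1,w_1\}$ and $\tau=\sum_{i>2}w_i$. Since

$$\sum_iw_i^{1+1/\ell}=\langle B,W\rangle=\langle y,\mathcal A(W)\rangle\le K^{O(1)},$$

we have $w\le K^{O(1)}$. The matrix $W_2-X'$ has rank at most four, so (3) gives

$$\|Z_4^c\|_*\le\tau,\qquad\|Z_4\|_*\le\theta\tau+\nu\omega. \tag{12}$$

By von Neumann's trace inequality,

$$\sum_iw_i^{1+1/\ell}=\langle y,\mathcal A(Z)\rangle+\langle B,X'\rangle\le\|y\|_2\,\omega+\sum_{i\le2}w_i^{1/\ell}\sigma_i(X').$$

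Mirsky's inequality gives $\sum_{i\le2}|\sigma_i(X')-w_i|\le\|Z_2\|_*$. Combining these facts with Jensen's inequality and (12), we get

$$\tau\Big(\frac\tau n\Big)^{1/\ell}\le\sum_{i>2}w_i^{1+1/\ell}\le w^{1/\ell}\big(\theta\tau+(\nu+\|y\|_2)\,\omega\big). \tag{13}$$

If $(\nu+\|y\|_2)\omega\ge\theta\tau/\ell$, then $\tau=\tilde O(\eta)$. Otherwise (13) yields

$$\tau\le nw\,\theta^\ell(1+1/\ell)^\ell\le3nw\eta^2.$$

In both cases (12) gives $\|Z\|_*=\tilde O(\eta)$, which is 1). By (5),

$$\varphi_{3\ell}(y)=c_{3\ell+1}\mathcal A\big(W^{\langle3\rangle}\big)=c_{3\ell+1}(\gamma/c_+)^3\mathcal A\big(X^{\langle3\rangle}\big)+\tilde O(\eta)=\gamma\mathcal A\big(X^{\langle3\rangle}\big)+\tilde O(\eta),$$

which is 2).

It remains to compute $y$. On the ball of radius $\|y\|_2+1$ around $y$, the Hessian of $F$ lies between $\zeta I$ and $\Lambda I$ for a known $\Lambda=K^{O(\ell)}$. Run gradient descent from $0$ with step $1/\Lambda$, using estimated gradients with error at most $\zeta'\le\zeta$. By induction, the $j$th iterate is within

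$$(1-\zeta/\Lambda)^j\|y\|_2+\zeta'/\zeta$$

of $y$, and in particular it stays in the ball. By Lemma 3.1, we obtain $y$ to any prescribed accuracy $K^{-O(\ell)}$ in $K^{O(\ell)}$ steps. Both $W$ and $\varphi_{3\ell}$ are $K^{O(\ell)}$-Lipschitz functions of $y$ on the ball. So 1) and 2) also hold for the computed point and the estimated polynomial. ∎

We record two consequences. If $X$ has rank one, then $X^{\langle3\rangle}=\|X\|_F^2X$, and so

$$\|X\|_F^2=\big\|\gamma\mathcal A(X^{\langle3\rangle})\big\|_2\,\big/\,\|\gamma\mathcal A(X)\|_2. \tag{14}$$

By (10), this computes $\|X\|_F$ to within $\tilde O(\eta)$ whenever $K^{-O(1)}\le\|X\|_F\le K^{O(1)}$. Next, define

$$\mathcal L_X(Y)=XX^TY+XY^TX+YX^TX=\tfrac12\big[(X+Y)^{\langle3\rangle}-(X-Y)^{\langle3\rangle}\big]-Y^{\langle3\rangle}. \tag{15}$$

For fixed vectors $u,v$, all matrices of the form $av^T+ud^T$ have rank at most two. If $X$ and $Y$ lie in this linear space and have norm $K^{O(1)}$, then (15) computes a representative of $\mathcal L_X(Y)$ from representatives of $X$ and $Y$.

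**Lemma 3.6:** With probability at least $0.97$, one can compute representatives of matrices

$$E=uv^T,\qquad T_i=a_iv^T+ud_i^T\quad(0\le i\le n-1),$$

where $u,v$ are unit vectors, $a_i\perp u$, $d_i\perp v$ and $\|T_i\|\le K^{O(1)}$, and where the following quantities are at least $K^{-O(1)}$:

1) $\big|\|a_0\|_2^2-\|d_0\|_2^2\big|$;

2) $\|a_i+a_j\|_2$ and $\|d_i+d_j\|_2$ for all $i,j$, including $i=j$;

3) the smallest singular values of $[a_1,\dots,a_{m_1-1}]$ and $[d_1,\dots,d_{m_2-1}]$.

**Proof of Lemma 3.6** The vector from Lemma 3.4 represents $(\beta/\gamma)E_0$. By (14), we can rescale it to represent $E_0$. Let $y$ be given by Lemma 3.5 for $E_0$. Write

$$\mathcal A^*y=\sigma(E+R),$$

where $\sigma$ is the top singular value and $E=uv^T$ is the top singular pair. Note that $\gamma/c_+\in[1,\sqrt n]$. Part 1) of Lemma 3.5 gives

$$\sigma^\ell=\gamma/c_++\tilde O(\eta),\qquad\|R\|^\ell=\tilde O(\eta),\qquad E=E_0+\tilde O(\eta).$$

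So our vector also represents $E$. Furthermore, $\|R\|^{\ell-1}\le\theta^{-1}\max\{\|R\|^\ell,\theta^\ell\}=\tilde O(\eta)$.

Let $J$ be the derivative of $B\mapsto B^{\langle\ell\rangle}$ at $E+R$. Decompose a direction as $Y=\alpha E+av^T+ud^T+N$, where $a\perp u$, $d\perp v$, $N^Tu=0$ and $Nv=0$. Write

$$\mathsf S(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$

Since $\mathsf S(B^{\langle\ell\rangle})=\mathsf S(B)^\ell$, we have

$$\mathsf S(J(Y))=\sum_{j=0}^{\ell-1}\mathsf S(E+R)^j\,\mathsf S(Y)\,\mathsf S(E+R)^{\ell-1-j}.$$

The matrix $\mathsf S(E+R)$ fixes the vector $(u,v)$ and acts as $\mathsf S(R)$ on the invariant subspace $u^\perp\oplus v^\perp$. Applying the last identity to $(u,v)$, and compressing it to that subspace, we find

$$J(Y)=\ell\alpha E+\tilde av^T+u\tilde d^T+\tilde N,\qquad\binom{\tilde a}{\tilde d}=\sum_{j=0}^{\ell-1}\mathsf S(R)^j\binom ad, \tag{16}$$

with $\|\tilde N\|_F\le\ell\|R\|^{\ell-1}\|N\|_F$. Because $\|R\|\le1$ and $\ell$ is odd, the symmetric matrix $\sum_j\mathsf S(R)^j$ has its eigenvalues in $[1/2,\ell]$.

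Draw independent $z_0,\dots,z_{n-1}\sim N(0,I_M)$. With probability at least $0.99$, all have norm at most $10D$. The derivative of $\varphi_\ell$ at $y$ in direction $z_i$ is $c_+\sigma^{\ell-1}\mathcal A(J(\mathcal A^*z_i))$, and we can compute it to within $\eta$. By (16), it represents a matrix $Y_i=\alpha_iE+T_i$, where $(a_i,d_i)$ equals $c_+\sigma^{\ell-1}/\gamma$ times the vector $(\tilde a,\tilde d)$ belonging to $Y=\mathcal A^*z_i$. This scalar factor lies between $K^{-O(1)}$ and $K^{O(1)}$. Since $\mathcal L_E(E)=3E$ and $\mathcal L_E(T_i)=T_i$, we obtain a representative of

$$T_i=\tfrac12\big(3\mathcal L_E-\mathcal L_E^2\big)(Y_i).$$

It remains to prove 1), 2) and 3). For $Y=\mathcal A^*z_i$ and a unit vector $(a',d')\in u^\perp\oplus v^\perp$, the variable $\langle(a,d),(a',d')\rangle$ has variance

$$\|\mathcal A(a'v^T+ud'^T)\|_2^2\ge\nu^{-2}$$

by (10). Hence the pairs $(a_i,d_i)$ are independent Gaussian vectors in $u^\perp\oplus v^\perp$ with covariance at least $\delta_0^2I$, where $\delta_0=K^{-O(1)}$. Each is therefore distributed as $\delta_0$ times a standard Gaussian vector plus an independent vector.

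Condition on everything except one suitable coordinate of the standard Gaussian part. This shows that each of the following events has probability at most $2t/\delta_0$:

- $\big|\|a_0\|_2^2-\|d_0\|_2^2\big|\le t^2$;
- a given norm in 2) is at most $t$;
- a given column of a matrix in 3) is within $t$ of the span of the other columns.

There are $O(n^2)$ such events. For a suitable $t=K^{-O(1)}$, none occurs with probability at least $0.99$. In that case the smallest singular values in 3) are at least $t/\sqrt n$. ∎

We can now prove the theorems.

**Proof of Theorem 2.1** The events of Lemmas 3.1 and 3.6 hold together with probability greater than $0.9$. On these events the rest of the algorithm is deterministic.

*Step 1: a second rank-one matrix.* Put $s=\|a_0\|_2^2$ and $t=\|d_0\|_2^2$. Then

$$T_0^{\langle3\rangle}=s\,a_0v^T+t\,ud_0^T,\qquad\tfrac13\mathcal L_{T_0}\big(T_0^{\langle3\rangle}\big)=T_0^{\langle5\rangle}=(s+t)\,T_0^{\langle3\rangle}-st\,T_0.$$

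We compute representatives of these matrices and solve the last relation for $s+t$ and $st$ by least squares. The numbers $s$, $t$ and $|s-t|$ all lie between $K^{-O(1)}$ and $K^{O(1)}$. By (10), the least squares matrix therefore has smallest singular value at least $K^{-O(1)}$. Solving a quadratic equation gives the unordered pair $\{s,t\}$ to within $\tilde O(\eta)$. Now

$$\frac{T_0^{\langle3\rangle}-tT_0}{(s-t)\sqrt s}=\frac{a_0v^T}{\|a_0\|_2},\qquad\frac{T_0^{\langle3\rangle}-sT_0}{(t-s)\sqrt t}=\frac{ud_0^T}{\|d_0\|_2}.$$

Ordering the pair arbitrarily, we obtain a representative of one of these two matrices. Call it $F$.

*Step 2: separating rows from columns.* Suppose that $F=u'v^T$, with $u'\perp u$ a unit vector. Direct calculation gives

$$\mathcal L_F(T_i)=a_iv^T+2\langle a_i,u'\rangle F,\qquad\mathcal L_F^2(T_i)=a_iv^T+8\langle a_i,u'\rangle F.$$

Hence $\tfrac13(4\mathcal L_F-\mathcal L_F^2)(T_i)=a_iv^T$. If $F$ is the other matrix, the same expression equals $ud_i^T$. Subtracting from $T_i$, we obtain representatives of both families

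$$(a_iv^T)_{1\le i\le n-1},\qquad(ud_i^T)_{1\le i\le n-1},$$

although we do not yet know which family is which.

*Step 3: orthonormal bases.* Apply (14) to the members of each family and to their pairwise sums, as part 2) of Lemma 3.6 permits. Polarization gives the Gram matrices of $(a_i)$ and of $(d_i)$ to within $\tilde O(\eta)$.

If $m_1\ne m_2$, one Gram matrix is singular and the other has smallest eigenvalue at least $K^{-O(1)}$. This identifies the two families. If $m_1=m_2$, we name them arbitrarily, and a wrong choice only introduces a transposition in $\mathcal G$.

Let $H=[a_1,\dots,a_{m_1-1}]$, and let $G^TG$ be the Cholesky factorization of the computed approximation to $H^TH$. Then $\|G^{-1}\|\le K^{O(1)}$, and $HG^{-1}$ has Gram matrix $I+\tilde O(\eta)$. So $HG^{-1}$ is within $\tilde O(\eta)$ of its polar factor, whose columns $u_2,\dots,u_{m_1}$ form an orthonormal basis of $u^\perp$. Taking the corresponding linear combinations gives representatives of the matrices $u_iv^T$. In the same way we get representatives of $uv_j^T$ for an orthonormal basis $v_2,\dots,v_{m_2}$ of $v^\perp$.

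*Step 4: all matrix units.* For unit vectors $a\perp u$ and $d\perp v$, the identity

$$\begin{pmatrix}1&1\\1&0\end{pmatrix}^3=\begin{pmatrix}3&2\\2&1\end{pmatrix}$$

gives

$$ad^T=\big(E+av^T+ud^T\big)^{\langle3\rangle}-3E-2av^T-2ud^T. \tag{17}$$

The matrix being cubed has rank two. Put $u_1=u$ and $v_1=v$. By (17) and Lemma 3.5, we now have representatives $x_{ij}$ of $u_iv_j^T$ for all $i$ and $j$.

Define $\tilde{\mathcal A}(Y)=\sum_{i,j}Y_{ij}x_{ij}$, and let $U=[u_1,\dots,u_{m_1}]$ and $V=[v_1,\dots,v_{m_2}]$. Then

$$\|\tilde{\mathcal A}(Y)-\gamma\mathcal A(UYV^T)\|_2=\tilde O(\eta)\,\|Y\|_F,$$

with $Y^T$ in place of $Y$ inside $\mathcal A$ if the families were interchanged. This is (6).

The algorithm solves one semidefinite program and uses Lemma 3.5 a total of $O(n^2)$ times, in chains of bounded length. Its cost is $K^{O(\ell)}$. ∎

**Proof of Theorem 2.2** This is the standard null space argument, as in [5]. Put $\mathcal A'=\gamma^{-1}\tilde{\mathcal A}\circ\mathcal G^{-1}$. Since $\gamma\ge1$, we have $\|\mathcal A'-\mathcal A\|\le\epsilon$. The matrix $\gamma\mathcal G(X^*)$ minimizes $\|Y\|_p$ subject to $\|\mathcal A'(Y)-b\|_2\le\epsilon_b+\epsilon\rho$, and $X$ is feasible for this problem. For $Z=\gamma\mathcal G(X^*)-X$ it follows that

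$$\|X+Z\|_p\le\|X\|_p,\qquad\|\mathcal A(Z)\|_2^p\le2^p(\epsilon_b+\epsilon\rho)^p+\epsilon^p\|Z\|_p^p. \tag{18}$$

The concave Mirsky inequality [17] [18] states that $\sum_i|\sigma_i(X)^p-\sigma_i(Z)^p|\le\|X+Z\|_p^p$. Together with (18) it gives

$$\|Z_r^c\|_p^p\le\|Z_r\|_p^p+2\|X_r^c\|_p^p.$$

Combining this with (3), we obtain

$$\|Z\|_p^p\le\frac{2\nu'}{1-\theta'}\|\mathcal A(Z)\|_2^p+\frac{2(1+\theta')}{1-\theta'}\|X_r^c\|_p^p.$$

Insert (18). The resulting coefficient of $\|Z\|_p^p$ on the right is at most $1/2$, and (8) follows. ∎

**Proof of Theorem 2.3** For symmetric $B$, the $j$th cumulant of $g^TBg$ is $2^{j-1}(j-1)!\operatorname{tr}B^j$. After this change of normalization, Lemma 3.1 holds for $f_j(y)=c_j\operatorname{tr}(\mathcal A^*y)^j$, and it also estimates the odd polynomial $f_\ell$.

Lemmas 3.2 to 3.5 hold within the space of symmetric matrices, with the same proofs. One takes every singular value decomposition from a spectral decomposition, so that singular pairs have the form $\pm uu^T$.

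In Lemma 3.6 we get $E=\pm uu^T$, and its sign is the sign of

$$f_\ell(y)=c_\ell\big(\pm\gamma/c_++\tilde O(\eta)\big).$$

Negating $y$ and the representative of $E$ if necessary, we may assume $E=uu^T$. Formula (16) holds with $v=u$, $d=a$ and $\tilde a=\sum_{j<\ell}R^ja$. As before, we obtain representatives of $T_i=a_iu^T+ua_i^T$, where the $a_i$ are independent Gaussian vectors in $u^\perp$ with covariance at least $K^{-O(1)}I$. Thus parts 2) and 3) of Lemma 3.6 hold. Part 1), and Steps 1 and 2, are not needed.

For $T=au^T+ua^T$ with $a\perp u$, we have $T^{\langle3\rangle}=\|a\|_2^2T$. So the ratio in (14) computes $\|a\|_2^2$, and Step 3 gives representatives of $u_iu^T+uu_i^T$ for an orthonormal basis $u_2,\dots,u_n$ of $u^\perp$.

Finally, (17) with $v=u$ and $d=a$ gives representatives of $aa^T$ for $a=u_i$ and for $a=(u_i+u_j)/\sqrt2$, where $i\neq j$ and $i,j\ge2$. Linear combinations now give representatives of $u_iu_j^T+u_ju_i^T$ for all $i,j$, with $u_1=u$. These define $\tilde{\mathcal A}$. ∎

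**Proof of Corollary 2.4** Split the singular value decomposition of $Z$ into consecutive blocks of rank at most $k$. The Frobenius norms of the blocks after the first sum to at most $\|Z\|_*/\sqrt k$. By (9) and the triangle inequality,

$$(1-\delta)\|Z_k\|_F\le\|\mathcal A(Z)\|_q+(1+\delta)\|Z\|_*/\sqrt k.$$

Let $r\le k/(9\kappa^2)$. Using $\|Z_r\|_*\le\sqrt r\,\|Z_k\|_F$ and rearranging, we get the 1-NSP of order $r$ with

$$\theta=\tfrac32\kappa\sqrt{r/k}\le\tfrac12,\qquad\nu=\frac{3\sqrt{rM}}{2(1-\delta)}.$$

For $r=4$ and large $n$, we may increase $\theta$ to $n^{-a/3}$. Also $\|\mathcal A\|\le2\sqrt n$ by (9). So $D\le n^{O(1)}$, and the first regime after Theorem 2.1 applies.

To pass to $0<p\le1$, let $Z\ne0$, and put $h=\|Z_r\|_p^p$ and $\mu=(h/r)^{1/p}$. Then $\|Z_r\|_*\ge r\mu$ and $\|Z_r^c\|_*\le\mu^{1-p}\|Z_r^c\|_p^p$. The 1-NSP therefore gives

$$h\le\theta\|Z_r^c\|_p^p+h\min\{t,1\},\qquad t=\frac{\nu\|\mathcal A(Z)\|_2}{r\mu}.$$

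Since $\min\{t,1\}\le t^p$, this is the $p$-NSP with constants $\theta$ and $r^{1-p}\nu^p$. ∎

## 4. Conclusion

The robust null space property, which guarantees low-rank recovery with a known operator, also makes the operator learnable from its outputs on signals with Gaussian factors. Under polynomial size bounds this takes polynomial time when the null space constant is polynomially small, and quasi-polynomial time for any fixed constant below one. The Gaussian noise may have any polynomial strength. After calibration, the error of Schatten $p$-minimization, measured up to a fixed scale and change of bases, no longer depends on the perturbation $\Phi$.

Two questions remain open. We do not know whether polynomial time is possible for every operator with a fixed null space constant. The proof also uses the exact cumulants of Gaussian factors, and it does not cover arbitrary distributions of low-rank signals.
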